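# Distribution-free open-end monitoring of strongly mixing time series based on a transformation of the empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multivariate or serially dependent observations, the limit of the sequential empirical process depends on the unknown law of the data. We construct a linear transformation, computed from the learning sample, after which the limit is the standard Kiefer process of independent uniform observations. The assumptions are stationarity, continuous margins and strong mixing coefficients of order $r^{-a}$ with $a>1$. The convergence holds in any dimension, over an unbounded horizon, and uniformly over all series obeying a common mixing bound. The transformation is invertible in the limit. It yields an open-end procedure of Kolmogorov–Smirnov type with universal critical values that is consistent against every change from one such stationary law to another, including changes in the serial dependence at any lag. No nondegeneracy assumption is needed, owing to an arithmetic result: the long-run covariance matrix of a univariate empirical distribution function at quantile levels $0<u_1<\dots<u_p<1$ is positive-definite for every such series if and only if no coprime integers $k_1,\dots,k_p$ make $\sum_l k_lu_l$ an integer.

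## 1. Introduction

In the approach to monitoring initiated by Chu, Stinchcombe and White (1996), incoming observations are compared with a stable *learning sample*, and the probability of ever raising a false alarm is kept near a prescribed level $\alpha$. Such a procedure is usable only if its threshold can be computed. For independent univariate continuous data, detectors based on the empirical distribution function (d.f.) react to every change of distribution, and their null law does not involve the unknown d.f. The second property is lost as soon as the data are multivariate or serially dependent.

We consider observations $\mathbf X_i=(X_i^{[1]},X_i^{[2]},\dots)\in\mathbb R^d$. The learning sample is $\mathbf X_1,\dots,\mathbf X_m$, the monitoring is *open-end* (it has no final date), and the null hypothesis is

$$H_0:\ (\mathbf X_i)_{i\ge1}\text{ is stationary.}\tag{1.1}$$

We allow $d=\infty$. The main example is $\mathbf X_i=(\mathbf Z_i,\mathbf Z_{i-1},\dots)$ for a finite-dimensional series $(\mathbf Z_i)$, in which case the contemporary law of $\mathbf X_i$ is the law of the whole series.

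Building on Gösmann, Kley and Dette (2021), Holmes, Kojadinovic and Verhoijsen (2022), hereafter HKV, evaluate empirical d.f.s at $p$ points and standardize by an estimated long-run covariance matrix, assumed to be positive-definite. Their null limit is pivotal, but changes that leave the d.f. unchanged at the $p$ points escape their consistency result. They also discuss a detector that takes the supremum over all points. They set it aside because its conjectured limit would have to be tabulated anew for each data set, except for independent univariate continuous observations (their Remark 2.13).

The same difficulty appears throughout the literature. The sequential empirical process converges under strong mixing of order $r^{-a}$, $a>1$ (Bücher, 2015), but tests based on it are calibrated by resampling (Inoue, 2001; Kojadinovic and Verdier, 2021; Dedecker et al., 2026). The d.f.-based monitor of Bastian and Kutta (2025) is pivotal for independent continuous data. Kernel methods for dependent data are developed by Boniece, Horváth and Trapani (2026), Ghoshal and Shao (2026) and Zhang, Kutta and Shao (2026). The last two avoid resampling, but do so for specific statistics.

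For independent data, Khmaladze (1981, 1993, 2016) introduced a more general remedy. One transforms the empirical process itself into a standard process, without losing information, so that all its continuous functionals become asymptotically distribution-free at once. The time series versions known to us require a parametric model for the dynamics (Bai, 2003) or the spectrum (Delgado, Hidalgo and Velasco, 2005).

The aim of this work is to obtain such a transformation when the serial dependence is unspecified. For stationary series with continuous margins and mixing rate $r^{-a}$, $a>1$ (Condition 3.1), we prove the following.

- The transformed process converges to the standard Kiefer process on the whole time axis, uniformly over the mixing class (Theorem 3.3). The critical values for independent univariate data therefore apply in general (Corollary 3.4).
- The limit of the original empirical process can be recovered from the limit of the transformed one (Theorem 3.5). The full Fisher information is retained for regular local changes whose scores can be approximated by additive functionals of the $\mathbf X_i$ (Corollary 3.9).
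- The resulting procedure detects every change of contemporary law between two mixing regimes, at the rate $m^{-1/2}$ along mixtures (Theorem 3.7).

The construction standardizes a growing number of indicators. The obstacle is that long-run covariance matrices of indicators can be singular, even for one-dependent series, and a change may occur precisely in a singular direction. Theorem 2.1 shows that singularity is governed by the arithmetic of the probabilities involved, and that a suitable choice of quantile levels excludes it for all series in the class simultaneously.

Section 2 presents that theorem. Section 3 defines the transformation and the detector and states their asymptotics. Section 4 contains concluding remarks, and all proofs are in the appendices.

Limits are taken as $m\to\infty$, and $\rightsquigarrow$ denotes weak convergence as in van der Vaart and Wellner (1996). Stationary series are extended to $i\in\mathbb Z$. The strong mixing coefficient $\alpha_r$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ determined by times $i\le0$ and $E'$ determined by times $i\ge r$.

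## 2. Positive-definiteness of the long-run covariance matrix

Call $\mathbf u\in\mathbb R^p$ *resonant* if $\mathbf k^\top\mathbf u\in\mathbb Z$ for some $\mathbf k\in\mathbb Z^p$ whose entries have greatest common divisor one. The following result is proven in Appendix B.

**Theorem 2.1.** *Let $(\mathbf Y_i)$ be a stationary $\{0,1\}^p$-valued series with mean $\mathbf u$ and $\alpha_r\le Ar^{-a}$, where $a>1$. Let $\Sigma=\sum_{r\in\mathbb Z}\operatorname{Cov}(\mathbf Y_0,\mathbf Y_r)$.*

*(i) The kernel of $\Sigma$ is spanned by integer vectors, and every integer vector $\mathbf k$ in the kernel satisfies $\mathbf k^\top\mathbf u\in\mathbb Z$.*

*(ii) If $\mathbf u$ is not resonant, the smallest eigenvalue of $\Sigma$ is bounded below by a positive constant depending only on $\mathbf u$, $A$ and $a$.*

*(iii) Conversely, let $0<u_1<\dots<u_p<1$ form a resonant vector. There is a stationary series $(U_i)$ with standard uniform margin and geometrically decreasing $\alpha_r$ such that $\Sigma$ is singular for $Y_i^{[l]}=\mathbf 1(U_i\le u_l)$.*

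**Remark 2.2.** Under this mixing rate, the positive-definiteness assumed in Condition 2.3 of HKV is thus automatic when the values of the d.f. at the evaluation points form a nonresonant vector. Equally spaced levels $l/(p+1)$ are resonant for every $p\ge2$. For an explicit example, let $X_i=\xi_i-\xi_{i-1}+V_i$, with fair Bernoulli variables $\xi_i$ and standard uniform variables $V_i$, all independent. The first and third quartiles are $0$ and $1$, and
$$\mathbf 1(X_i\le0)+\mathbf 1(X_i\le1)=1-\xi_i+\xi_{i-1}$$
has long-run variance zero.

The link between vanishing long-run variance and telescoping sums is classical (Ibragimov and Linnik, 1971). The argument for the second assertion in (i) goes back to Furstenberg, Keynes and Shapiro (1973). The main point of Theorem 2.1 is the first assertion: a degeneracy with real coefficients always comes from degeneracies with integer coefficients.

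## 3. The transformation, the detector and related asymptotics

Let $P$ be the law of $\mathbf X_1$, let $P_m$ be the empirical law of the learning sample, and write $Pf=\int f\,dP$. A function or set has *width* $w$ if it depends only on the first $w$ coordinates.

**Condition 3.1 (On the time series).** *The series $(\mathbf X_i)$ is stationary and has continuous univariate margins. For some $A\ge1$ and $a>1$, and every finite $w\le d$, the series formed by its first $w$ coordinates satisfies*
$$\alpha_r\le A(w/r)^a,\qquad r\ge1.\tag{3.1}$$

For finite $d$, the bound (3.1) says only that $\alpha_r=O(r^{-a})$. It also holds for $\mathbf X_i=(\mathbf Z_i,\mathbf Z_{i-1},\dots)$ when $(\mathbf Z_i)$ has this rate, since the first $w$ coordinates involve fewer than $w$ lags. For bounded measurable $f,g$ of finite width, let

$$\Gamma(f,g)=\sum_{r\in\mathbb Z}\operatorname{Cov}\{f(\mathbf X_0),g(\mathbf X_r)\},\qquad \mathbb W_mf(t)=\frac1{\sqrt m}\sum_{i=1}^{\lfloor mt\rfloor}\{f(\mathbf X_i)-Pf\}.$$

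### 3.1. The transformation, the detector and the threshold function

*Levels.* Index a binary tree by $v\ge1$, so that $v$ has children $2v$ and $2v+1$ and depth $\ell(v)=\lfloor\log_2v\rfloor$. Starting from $I_1=(0,1]$, split each interval $I_v$ at a deterministic level $u_v$ into a left part $I_{2v}$ and a right part $I_{2v+1}$.

**Condition 3.2 (On the design).** *The numbers $1,u_1,u_2,\dots$ are linearly independent over $\mathbb Q$, and $\frac12\le2^{\ell(v)}|I_v|\le2$ for all $v$. The integers $N=N_m$ satisfy $N\to\infty$ and $\log N=o(\log m)$.*

For instance, let $u_v$ be the midpoint of $I_v$ plus $2^{-\ell(v)-2}\exp(-v)$. Then $u_v$ is a rational polynomial of degree $v$ in the transcendental number $\exp(-1)$, and $2^{\ell(v)}|I_v|\in[0.7,1.3]$.

The unbalanced Haar functions (Girardi and Sweldens, 1997) and their primitives are

$$H_v=\frac{|I_{2v+1}|\mathbf 1_{I_{2v}}-|I_{2v}|\mathbf 1_{I_{2v+1}}}{\sqrt{|I_v||I_{2v}||I_{2v+1}|}},\qquad\Lambda_v(u)=\int_0^uH_v.\tag{3.2}$$

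The $H_v$ form an orthonormal basis of the space $L_0^2$ of centered functions in $L^2[0,1]$. Moreover $|H_v|\le2\sqrt v$, and $\Lambda_v$ vanishes outside $I_v$ with $0\le\Lambda_v\le2^{-\ell(v)/2}$.

*Cells.* We partition $\mathbb R^d$ by successive conditional quantiles, as for the statistically equivalent blocks of Tukey (1947). Splits at depth $\ell$ use coordinate $\iota(\ell)$. For finite $d$, the coordinates are used cyclically. For $d=\infty$, $\iota(\ell)$ is one plus the exponent of $2$ in $\ell+1$, which gives $1,2,1,3,1,2,1,4,\dots$ In both cases, every coordinate has positive frequency and $\iota(\ell)=O(\log\ell)$.

Set $\hat B_1=\mathbb R^d$. With $\iota=\iota(\ell(v))$ and $\inf\emptyset=\infty$, define

$$\hat t_v=\inf\big\{t:P_m(\hat B_v\cap\{x^{[\iota]}\le t\})\ge|I_{2v}|\big\},\quad\hat B_{2v}=\hat B_v\cap\{x^{[\iota]}\le\hat t_v\},\quad\hat B_{2v+1}=\hat B_v\setminus\hat B_{2v}.$$

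Let $\hat h_v$ be obtained from $H_v$ by replacing the two indicators in (3.2) with those of $\hat B_{2v}$ and $\hat B_{2v+1}$. The vector $\hat{\mathbf h}=(\hat h_1,\dots,\hat h_N)^\top$ has width $O(\log\log m)$, so only a few lags are used when $d=\infty$.

*Standardization.* With $b=\lceil m^{1/4}\rceil$, form the Bartlett estimator

$$\hat\Sigma=\hat R_0+\sum_{r=1}^b\Big(1-\frac rb\Big)(\hat R_r+\hat R_r^\top),\qquad\hat R_r=\frac1m\sum_{i=1}^{m-r}\hat{\mathbf h}(\mathbf X_i)\hat{\mathbf h}(\mathbf X_{i+r})^\top.$$

Let $p_m$ be the largest $p\le N$ for which all eigenvalues of the leading $p\times p$ block $\hat\Sigma_p$ are at least $1/N$, with $p_m=0$ if there is none. Let $\hat L$ be the lower triangular Cholesky factor of $\hat\Sigma_{p_m}$, and set

$$(\hat e_v)_{v\le p_m}=\hat L^{-1}(\hat h_v)_{v\le p_m},\qquad\hat\psi_u=\sum_{v\le p_m}\Lambda_v(u)\hat e_v,\quad u\in[0,1].$$

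The *transformed sequential empirical process* is $\mathbb K_m(t,u)=\mathbb W_m\hat\psi_u(t)$. In words, innovations are extracted from coarse cells to fine ones, and then reassembled as in the Lévy–Ciesielski construction of the Brownian bridge.

*Detector.* Let $\Psi_{j:k}(u)$ be the average of $\hat\psi_u(\mathbf X_j),\dots,\hat\psi_u(\mathbf X_k)$. Substituting these averages for the empirical d.f.s in the supremum detector of HKV gives

$$D_m(k)=\max_{m\le j<k}\frac{j(k-j)}{m^{3/2}}\sup_{u\in[0,1]}|\Psi_{1:j}(u)-\Psi_{j+1:k}(u)|,\qquad k>m.\tag{3.3}$$

This statistic does not involve $P$, and it is invariant under strictly increasing transformations of the coordinates. The supremum is attained at one of $u_1,\dots,u_{p_m}$. Given $\eta>0$, an alarm is raised when $D_m(k)>q_\eta^{(1-\alpha)}(k/m)^{3/2+\eta}$, for a constant $q_\eta^{(1-\alpha)}$ specified below.

### 3.2. Asymptotics under the null

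Let $\mathbb K$ be the standard Kiefer process, that is, the continuous centered Gaussian process on $[0,\infty)\times[0,1]$ with covariance $(t\wedge t')(u\wedge u'-uu')$. For a function of $(t,u)$, or of $t$ alone, put
$$\|z\|_\eta=\sup_{t,u}\,(1\vee t)^{-1/2-\eta}|z(t,u)|.$$
The next two results are proven in Appendix C.

**Theorem 3.3.** *Under Conditions 3.1 and 3.2, $\mathbb K_m\rightsquigarrow\mathbb K$ with respect to $\|\cdot\|_\eta$, for every $\eta>0$. This remains true if the law of the series depends arbitrarily on $m$, provided that $d$, $A$ and $a$ are fixed.*

**Corollary 3.4.** *Under the same conditions,*
$$\sup_{k>m}(m/k)^{3/2+\eta}D_m(k)\rightsquigarrow\mathcal L_\eta=\sup_{1\le s\le t<\infty}\ \sup_{u\in[0,1]}t^{-3/2-\eta}|t\mathbb K(s,u)-s\mathbb K(t,u)|.$$
*The variable $\mathcal L_\eta$ is finite and has a continuous d.f. If $q_\eta^{(1-\alpha)}$ is its $(1-\alpha)$-quantile, the probability of ever raising an alarm tends to $\alpha$, uniformly over all series satisfying Condition 3.1 with given $d$, $A$ and $a$.*

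The law of $\mathcal L_\eta$ depends only on $\eta$. The following result, proven in Appendix D, shows that nothing has been discarded to achieve this.

**Theorem 3.5.** *Assume Conditions 3.1 and 3.2 for a fixed series. There is a linear map $f\mapsto\varphi_f$, from the bounded measurable functions of finite width onto a dense subspace of $L_0^2$, such that $\int_0^1\varphi_f\varphi_g=\Gamma(f,g)$ and*
$$(\mathbb K_m,\mathbb W_mf)\rightsquigarrow\Big(\mathbb K,\ \int_0^1\varphi_f(u)\,\mathbb K(\cdot,du)\Big)$$
*with respect to $\|\cdot\|_\eta$, jointly for any finite number of functions $f$.*

**Remark 3.6.** Taking $f=\mathbf 1(\cdot\le\mathbf x)$ expresses the limit of the original empirical process as a Wiener integral of $\mathbb K$.

For independent univariate data with d.f. $F$, the proof gives $\varphi_f=f\circ F^{-1}-Pf$. For each $u$, the process $\mathbb K_m(\cdot,u)$ then differs from the classical uniform sequential empirical process by $o_{\mathbb P}(1)$. The transformation is thus asymptotically the identity in the case where none is needed.

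The arithmetic requirement in Condition 3.2 cannot be omitted. With median splits, $(u_1,u_2)=(\frac12,\frac14)$ is resonant. For the series given by Theorem 2.1(iii), Lemma C.1 below then gives $\mathbb P(p_m\le1)\to1$, and the conclusion of Theorem 3.3 fails.

### 3.3. Asymptotics under alternatives

Suppose that the observations follow a fixed series satisfying Condition 3.1 up to time $k^\star=k_m^\star\ge m$, and a stationary series $(\mathbf X_i')$ afterwards. The second series may depend on $m$ and must satisfy (3.1) with fixed constants. Its dependence on the first series is arbitrary. To accommodate lagged vectors, coordinate $\iota$ of observation $i$ is required to equal $X_i'^{[\iota]}$ only when $i\ge k^\star+\iota$. The results of this subsection are proven in Appendix D.

**Theorem 3.7.** *Assume Condition 3.2 and let $\eta\in(0,\frac12]$. Suppose that $\mathbf X_1'$ has law $(1-\varepsilon_m)P+\varepsilon_mQ$, where $Q\ne P$ is any probability measure on $\mathbb R^d$, $\varepsilon_m\in(0,1]$ and $\sqrt m\,\varepsilon_m\to\infty$. Then*
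$$\{m/(2k^\star)\}^{3/2+\eta}D_m(2k^\star)\to\infty\quad\text{in probability.}$$

Take $\varepsilon_m=1$ and $\mathbf X_i=(\mathbf Z_i,\mathbf Z_{i-1},\dots)$. A single procedure is then consistent against a change in any finite-dimensional distribution of $(\mathbf Z_i)$, with no lag to be specified.

For local changes, fix $1\le t^\star<T$. Let $\mathbb P_m$ be the law of $\mathbf X_1,\dots,\mathbf X_{\lfloor mT\rfloor}$ for a fixed series satisfying Condition 3.1, and let $\mathbb Q_m$ be an alternative law.

**Condition 3.8 (Regular local change).** *Under $\mathbb P_m$,*
$$\log\frac{d\mathbb Q_m}{d\mathbb P_m}=\zeta_m-\tfrac12(T-t^\star)\mathcal I+o_{\mathbb P}(1),$$
*and there are bounded functions $s_l$ of finite width such that $\Gamma(s_l,s_l)\to\mathcal I$ as $l\to\infty$ and*
$$\lim_{l\to\infty}\limsup_{m\to\infty}\mathbb E\{\zeta_m-\mathbb W_ms_l(T)+\mathbb W_ms_l(t^\star)\}^2=0.$$

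For example, let $\mathbf X_i=(\mathbf Z_i,\mathbf Z_{i-1},\dots)$, where $(\mathbf Z_i)$ is a Markov chain of any finite order whose transition law undergoes a regular parametric change of size $m^{-1/2}$ at time $\lfloor mt^\star\rfloor$. The usual likelihood expansion (Roussas, 1972) has the above form. There, $\mathcal I$ is the Fisher information and $\zeta_m$ is a normalized sum of square-integrable martingale differences. Truncating the score and recentering it conditionally on the past provides the $s_l$.

**Corollary 3.9.** *Under Conditions 3.1, 3.2 and 3.8, there is $\gamma\in L_0^2$ with $\int_0^1\gamma^2=\mathcal I$ such that, under $\mathbb P_m$ and jointly with $\mathbb K_m\rightsquigarrow\mathbb K$,*
$$\log\frac{d\mathbb Q_m}{d\mathbb P_m}\rightsquigarrow\int_0^1\gamma(u)\{\mathbb K(T,du)-\mathbb K(t^\star,du)\}-\tfrac12(T-t^\star)\mathcal I.$$
*Under $\mathbb Q_m$, in the uniform norm on $[0,T]\times[0,1]$,*
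$$\mathbb K_m(t,u)\rightsquigarrow\mathbb K(t,u)+(t-t^\star)_+\int_0^u\gamma.$$

The likelihood ratio of the entire sample is therefore, in the limit, a function of the transformed process. The limit problem is the one for independent uniform observations undergoing a local change with score $\gamma$, and the Fisher information is the same.

## 4. Concluding remarks

- Theorem 3.3 is not tied to the detector (3.3). For example, when $P$ is specified and $d$ is finite, $\sup_u|\mathbb K_m(1,u)|$ is a goodness-of-fit statistic for dependent multivariate data whose null limit is Kolmogorov's distribution. Retrospective and closed-end statistics that are continuous functionals of $\mathbb K_m$ likewise have their classical limits.
- Corollary 3.9 concerns the process $\mathbb K_m$. It does not say that the particular functional (3.3) is optimal. The power of that functional depends on the levels and on the order of the coordinates.
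- The bound in Theorem 2.1(ii) comes from compactness and can be very small near a resonant vector. We obtain no rate in Theorem 3.3, and we have not studied finite-sample behavior or the practical choice of $N$.

## Appendix A. Auxiliary results

Put $q=\min\{3,(a+3)/2\}$, so that $2<q<a+1$. Write
$$S_n(f)=\sum_{i=1}^n\{f(\mathbf X_i)-Pf\},\qquad V(f)=\sum_{r\in\mathbb Z}|\operatorname{Cov}\{f(\mathbf X_0),f(\mathbf X_r)\}|.$$
The letter $C$ denotes constants that do not depend on $m$. A sequence is *negligible* if it is $O_{\mathbb P}(m^{-c})$ for some $c>0$. Multiplication by $m^{o(1)}$, and in particular by a power of $N$, preserves negligibility. In this appendix we assume only stationarity and (3.1), and the law of the series may depend on $m$.

We use two published inequalities. First, let $\xi,\xi'$ be complex variables of modulus at most one, determined by times $i\le0$ and $i\ge r$ respectively. Then (Ibragimov and Linnik, 1971, Section 17.2)
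$$|\mathbb E\xi\xi'-\mathbb E\xi\,\mathbb E\xi'|\le16\alpha_r.\tag{A.1}$$
Second, for a stationary centered real sequence $(\xi_i)$ with $|\xi_i|\le M$, Theorem 6.3 of Rio (2017) gives
$$\mathbb E\max_{j\le n}\Big|\sum_{i=1}^j\xi_i\Big|^q\le C_q\Big\{\Big(n\sum_{r\in\mathbb Z}|\operatorname{Cov}(\xi_0,\xi_r)|\Big)^{q/2}+nM^q\Big(1+\sum_{r\ge1}r^{q-2}\alpha_r\Big)\Big\}.\tag{A.2}$$

Let $f$ have width $w$, with $|f|\le1$ and $Pf^2\le\delta\le2$. Its covariance at lag $r$ is at most $\min\{\delta,16A(w/|r|)^a\}$ in absolute value. Splitting the sum at $|r|=w\delta^{-1/a}$ and applying (A.2), we get
$$V(f)\le Cw\,\delta^{1-1/a},\qquad\Big\|\max_{j\le n}|S_j(f)|\Big\|_{L^q}\le Cw^a\sqrt n.\tag{A.3}$$
Also, considering $t\le1$ and the ranges $2^{l-1}<t\le2^l$ separately gives
$$\|\mathbb W_mf\|_\eta\le C\sum_{l\ge0}2^{-l\eta}(2^lm)^{-1/2}\max_{j\le2^lm}|S_j(f)|.\tag{A.4}$$

A *box* is a product of intervals of any type. The use of random signs in the next proof follows Rio (2017, Chapter 7).

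**Lemma A.1.** *Let $w=O(\log\log m)$. The supremum of $\|\mathbb W_m\mathbf 1_B\|_\eta$ over boxes $B$ of width $w$ is $O_{\mathbb P}(m^\epsilon)$ for every $\epsilon>0$. For every $c>0$, the supremum over those with $P(B)\le m^{-c}$ is negligible.*

*Proof.* We may assume that the margins are uniform. Indeed, each coordinate is almost surely a monotone function of its probability integral transform. If there are atoms, randomize the transform independently at each time, which preserves (3.1).

Fix $n\ge m$ and $\delta\in[1/n,1]$, and let $J=\lceil\log_2n\rceil$. The dyadic boxes with given side lengths $2^{-j_1},\dots,2^{-j_w}$, where $0\le j_\iota\le J$, form a partition. Arrange its members of probability at most $\delta$ into at most $2/\delta$ groups, each of total probability at most $2\delta$.

For group $s$, put $f_s=\sum_{D\in s}\sigma_D\mathbf 1_D$, where the $\sigma_D$ are independent random signs. Since $S_j(\mathbf 1_D)=\mathbb E_\sigma\sigma_DS_j(f_s)$ for $D\in s$, Jensen's inequality gives
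$$\max_{j\le n}\max_D|S_j(\mathbf 1_D)|^q\le\mathbb E_\sigma\sum_s\max_{j\le n}|S_j(f_s)|^q.$$

The $f_s$ have disjoint supports. For a given lag $r$, let $\omega_s$ be the sign of $\operatorname{Cov}\{f_s(\mathbf X_0),f_s(\mathbf X_r)\}$. With new independent signs $\sigma_s'$,
$$\sum_s|\operatorname{Cov}\{f_s(\mathbf X_0),f_s(\mathbf X_r)\}|=\mathbb E_{\sigma'}\operatorname{Cov}\Big\{\sum_s\sigma_s'f_s(\mathbf X_0),\sum_s\sigma_s'\omega_sf_s(\mathbf X_r)\Big\}.$$
Both sums on the right are bounded by one, so (A.1) yields $\sum_sV(f_s)\le Cw^a$. By (A.3), $\max_sV(f_s)\le Cw\delta^{1-1/a}$. With $\kappa=(1-1/a)(1/2-1/q)$, inequality (A.2) therefore gives
$$\Big\|\max_{j\le n}\max_D|S_j(\mathbf 1_D)|\Big\|_{L^q}\le Cw^C\{\sqrt n\,\delta^\kappa+(n/\delta)^{1/q}\}.$$

Any box $B$ is a disjoint union of at most $(2J)^w$ dyadic boxes and a remainder. The remainder is covered by $2w$ dyadic slabs $D$ of probability $2^{-J}\le1/n$, so its centered count is at most $\sum_D\{|S_j(\mathbf 1_D)|+1\}$ in absolute value. There are $(J+1)^w$ choices of side lengths, whence
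$$\frac1{\sqrt n}\Big\|\max_{j\le n}\sup_{P(B)\le\delta}|S_j(\mathbf 1_B)|\Big\|_{L^q}\le(C\log n)^{2w}\big\{\delta^\kappa+(n^{1-q/2}/\delta)^{1/q}\big\}.$$

Insert this in (A.4), and note that
$$\sum_{l\ge0}2^{-l\eta}\{C\log(2^lm)\}^{2w}\le(C'w\log m)^{2w}=m^{o(1)}.$$
Taking $\delta=1$ proves the first assertion. Taking $\delta=m^{-\min\{c,(q-2)/4\}}$ proves the second. ∎

**Lemma A.2.** *Let $w=O(\log\log m)$ and $M=m^{o(1)}$. For all large $m$, every $f$ of width $w$ with $|f|\le M$ and $\Gamma(f,f)\le1$ satisfies $\mathbb E\|\mathbb W_mf\|_\eta^q\le C$.*

*Proof.* Let $\xi_i$ be the centered sums of $f$ over consecutive blocks of length $h=\lceil m^{(q-2)/(4q)}\rceil$, and let $c_r$ be the covariance of $f$ at lag $r$. Since $\min(1,x)\le x^{q-2}$,
$$\sum_{i\in\mathbb Z}|\operatorname{Cov}(\xi_0,\xi_i)|\le h\Gamma(f,f)+4\sum_{r\ge1}\min(r,h)|c_r|\le h(1+CM^2w^ah^{2-q})\le2h$$
for large $m$. The block sums satisfy the same mixing bound as the original series. Applying (A.2) to them, and bounding an incomplete block by $2Mh$, we obtain for all $n\ge m$
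$$\Big\|\max_{j\le n}|S_j(f)|\Big\|_{L^q}\le C(\sqrt n+n^{1/q}Mhw^a)\le C\sqrt n.$$
The claim follows from (A.4). ∎

**Lemma A.3.** *Let $f_1,\dots,f_J$, possibly depending on $m$, have uniformly bounded widths and supremum norms. Suppose that the matrix $(\Gamma(f_v,f_{v'}))$ does not depend on $m$. Then $(\mathbb W_mf_v)_{v\le J}$ converges weakly, with respect to $\|\cdot\|_\eta$, to a Brownian motion with that covariance matrix.*

*Proof.* By (A.3) and the decomposition in (A.4), the times $t>T$ contribute $O(T^{-\eta})$ to the norm in expectation. It thus suffices to work on $[0,T]$.

By (A.3), the probability of an oscillation larger than $\epsilon$ on some interval of a grid of mesh $\delta$ is eventually at most $CT\delta^{q/2-1}\epsilon^{-q}$. This proves asymptotic equicontinuity.

For the finite-dimensional distributions, use blocks of length $\lfloor m^{2/3}\rfloor$ separated by gaps of length $\lfloor m^{1/3}\rfloor$. The gaps, together with the blocks containing one of the time points considered, comprise $O(m^{2/3})$ indices. Their contribution has variance $O(m^{-1/3})$. By (A.1), treating the remaining blocks as independent changes the characteristic function by $O(m^{(1-a)/3})$. The covariance matrix of a block sum, divided by the block length, converges to $(\Gamma(f_v,f_{v'}))$ by (3.1). Lyapunov's condition of order $q$ follows from (A.3). ∎

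## Appendix B. Proof of Theorem 2.1

Work on the two-sided sequence space with shift $\theta$, which is ergodic by mixing. We use the following theorem of Schmidt (1977, Chapter 11); see also Aaronson and Weiss (2000). If $f$ is real and measurable and the sums $\sum_{i=0}^{n-1}f\circ\theta^i$, $n\ge1$, are tight, then $f=g-g\circ\theta$ almost surely for some real measurable $g$.

Let $\mathbf z$ belong to the kernel of $\Sigma$. Put $f=\mathbf z^\top(\mathbf Y_0-\mathbf u)$ and $S_n=\sum_{i=0}^{n-1}f\circ\theta^i$, so that $\operatorname{Var}S_n=o(n)$.

**Lemma B.1.** *The sequence $(S_n)$ is tight.*

*Proof.* We may assume that $|f|\le1$. Let $\phi_n$ be the characteristic function of $S_n$, let $S_n'$ be an independent copy of $S_n$, and set
$$G_n(t)=1-|\phi_n(t)|^2=\mathbb E[1-\cos\{t(S_n-S_n')\}].$$
Elementary inequalities for the cosine give
$$G_n(t)\le t^2\operatorname{Var}S_n,\qquad G_n(t/16)\ge G_n(t)/256.\tag{B.1}$$

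Shifting the second half of $S_{2n}$ by $r$ steps changes it by at most $2r$. Hence (A.1) gives $|\phi_{2n}(t)-\phi_n(t)^2|\le2rt+16\alpha_r$. For $0<t\le1$, the choice $r=\lceil t^{-1/2}\rceil$ yields
$$G_{2n}(t)\ge2G_n(t)-G_n(t)^2-C\sqrt t.\tag{B.2}$$

Put $y=t^{1/4}$ and $\bar G_n=\min\{G_n(t/16),y\}$. The function $2x-x^2$ increases on $[0,1]$, so (B.2) implies $\bar G_{2n}\ge\min(2\bar G_n,y)-(C+1)y^2$. Apply this seven times and use (B.1). There is a constant $C_1$ such that, for $\beta\in[0,1]$,
$$G_n(t)\ge\beta y\quad\Longrightarrow\quad G_{128n}(t/16)\ge(\beta-C_1y)\,y/2.\tag{B.3}$$

Since $(t/16)^{1/4}=y/2$, this implication can be iterated. Suppose that $y\le1/(4C_1)$ and that $G_n(t)\ge y$ for some $n$. The total loss in $\beta$ is at most $2C_1y\le\frac12$, so $G_{128^ln}(16^{-l}t)\ge2^{-l-1}y$ for all $l$. By (B.1),
$$\frac{\operatorname{Var}S_{128^ln}}{128^ln}\ge\frac{y}{2nt^2}\qquad\text{for all }l,$$
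which contradicts $\operatorname{Var}S_n=o(n)$. Therefore $\sup_nG_n(t)\le t^{1/4}$ for all small $t>0$, and $(S_n-S_n')$ is tight.

By the symmetrization inequality, $(S_n-\mu_n)$ is tight, where $\mu_n$ is a median of $S_n$. Choose $K$ with $\mathbb P(|S_n-\mu_n|>K)<\frac13$ for all $n$. The identity $S_{2n}=S_n+S_n\circ\theta^n$ gives $|\mu_{2n}-2\mu_n|\le3K$, and hence $|\mu_n-2^{-l}\mu_{2^ln}|\le3K$ for all $l$. Since $\mu_n=o(n)$, it follows that $|\mu_n|\le3K$. ∎

By Schmidt's theorem, $S_n=g-g\circ\theta^n$ for some measurable $g$. Let $\mathcal G$ be the additive subgroup of $\mathbb R$ generated by $\mathbf z^\top\mathbf u$ and the entries of $\mathbf z$. It is finitely generated and torsion-free, so it has a $\mathbb Z$-basis $b_1,\dots,b_s$. Let $\chi_l:\mathcal G\to\mathbb Z$ be the coordinate maps. Note that every $S_n$ takes values in $\mathcal G$.

**Lemma B.2.** *After subtraction of a constant, $g\in\mathcal G$ almost surely.*

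*Proof.* The function $\Upsilon(x)=\mathbb E\arctan(x-g)$ is strictly increasing. By the ergodic theorem, applied at rational $x$ and extended by the Lipschitz property,
$$\frac1n\sum_{j=1}^n\arctan(g-g\circ\theta^j)\to\Upsilon(g)\quad\text{almost surely.}$$
The left side is a function of $(\mathbf Y_i)_{i\ge0}$, so $g$ is almost surely such a function. The same argument with $\theta^{-1}$ shows that $g$ is also almost surely a function of $(\mathbf Y_i)_{i<0}$.

Thus $g$ is determined by times $i<0$, and $g\circ\theta^r$ by times $i\ge r$. If $g'$ is an independent copy of $g$, then (A.1) gives
$$|\mathbb Ee^{\mathrm itS_r}-\mathbb Ee^{\mathrm it(g-g')}|\le16\alpha_r\qquad\text{for all }t\in\mathbb R.\tag{B.4}$$

Consider the nonnegative product of Fejér kernels
$$\kappa_M(t)=\prod_{l=1}^s\sum_{|j|<M}(1-|j|/M)e^{\mathrm ijb_lt}.$$
As $R\to\infty$, the average of $\kappa_M(t)e^{\mathrm itx}$ over $t\in[-R,R]$ converges to $\omega_M(x)$, where $\omega_M(x)=\prod_l(1-|\chi_l(x)|/M)_+$ for $x\in\mathcal G$ and $\omega_M(x)=0$ otherwise. In particular, $\kappa_M$ has mean value one. Averaging (B.4) against $\kappa_M$ gives
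$$|\mathbb E\omega_M(S_r)-\mathbb E\omega_M(g-g')|\le16\alpha_r.$$
Letting $M\to\infty$ and then $r\to\infty$, we get $\mathbb P(g-g'\in\mathcal G)=1$. The claim follows from Fubini's theorem. ∎

**Proof of (i).** Let $\mathbf k_l\in\mathbb Z^p$ be obtained by applying $\chi_l$ to each entry of $\mathbf z$, so that $\mathbf z=\sum_lb_l\mathbf k_l$. By Lemma B.2, we may apply $\chi_l$ to $f=g-g\circ\theta$, which gives
$$\mathbf k_l^\top\mathbf Y_0-\chi_l(\mathbf z^\top\mathbf u)=\chi_l(g)-\chi_l(g)\circ\theta.$$
The partial sums of the left side are therefore tight, so it has mean zero. Divided by $\sqrt n$, these sums tend to zero in probability, and they are bounded in $L^q$ by (A.2). Thus $\mathbf k_l^\top\Sigma\mathbf k_l=0$, which proves the first assertion.

If $\mathbf z$ is itself an integer vector, then $e^{2\pi\mathrm iS_r}=e^{-2\pi\mathrm ir\,\mathbf z^\top\mathbf u}$. By (B.4), this sequence converges as $r\to\infty$, which forces $\mathbf z^\top\mathbf u\in\mathbb Z$.

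**Proof of (ii).** By (i), a nonzero kernel contains an integer vector with coprime entries, and $\mathbf u$ is then resonant. So $\Sigma$ is positive-definite.

The stationary laws on $(\{0,1\}^p)^{\mathbb Z}$ with mean $\mathbf u$ and $\alpha_r\le Ar^{-a}$ form a weakly compact set, because the mixing bound can be tested on cylinder events. By (A.1) and dominated convergence, $\Sigma$ is continuous on this set. Its smallest eigenvalue therefore has a positive minimum.

**Proof of (iii).** Let $\mathbf k$ have coprime entries, with $\mathbf k^\top\mathbf u\in\mathbb Z$. The levels cut $(0,1]$ into intervals numbered $0,\dots,p$, with vector of lengths $\boldsymbol\rho$. Let $y_j\in\mathbb Z$ be the value of $\sum_lk_l\{\mathbf 1(x\le u_l)-u_l\}$ on interval $j$. Then $\mathbf y^\top\boldsymbol\rho=0$.

The differences $y_j-y_0$ are coprime, so we can solve $\sum_{j\ge1}n_j(y_j-y_0)=-y_0$ in integers. Setting $n_0=1-\sum_{j\ge1}n_j$ gives a vector $\mathbf n$ whose entries sum to one and which satisfies $\mathbf y^\top\mathbf n=0$.

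The rational cone $\mathcal C=\{\mathbf x\ge0:\mathbf y^\top\mathbf x=0\}$ is generated by finitely many integer vectors and contains the strictly positive vector $\boldsymbol\rho$. It therefore contains a strictly positive integer vector $\mathbf n'$ with $\mathbf n'+\mathbf n\in\mathcal C$. For small $\epsilon>0$, it also contains $\boldsymbol\rho-\epsilon\mathbf n'-\epsilon(\mathbf n'+\mathbf n)$. Hence $\boldsymbol\rho$ is a positive combination of finitely many nonzero integer vectors of $\mathcal C$, among them $\mathbf n'$ and $\mathbf n'+\mathbf n$.

To each of these vectors, associate a word on the alphabet $\{0,\dots,p\}$ with those letter counts. Concatenate independent words, drawn with probabilities proportional to the coefficients of the combination. The pair (current word, position in the word) is a finite irreducible Markov chain. It is aperiodic because two of the words have consecutive lengths. Its stationary version is thus geometrically mixing, and the current letter has law $\boldsymbol\rho$.

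Given the chain, draw the $U_i$ independently and uniformly from the intervals indicated by the letters. Then $U_i$ is standard uniform, and $(U_i)$ is geometrically mixing. The values $y_j$ sum to zero over each word, so the partial sums of $\mathbf k^\top(\mathbf Y_i-\mathbf u)$ are bounded and $\mathbf k^\top\Sigma\mathbf k=0$. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

In this appendix the law of the series may depend on $m$. Define cells $B_v$ and functions $h_v$ as in Section 3.1, with $P$ in place of $P_m$. Since the margins are continuous, $P(B_v)=|I_v|$ and $Ph_v=0$. Let $\Sigma_p=(\Gamma(h_v,h_{v'}))_{v,v'\le p}$, and let $\|\cdot\|$ denote the operator norm.

**Lemma C.1.** *Let $\mathcal E=\bigcup_{v\le2N+1}(\hat B_v\triangle B_v)$. Then $P(\mathcal E)+P_m(\mathcal E)=O_{\mathbb P}(m^{-2/5})$. Moreover, $\max_{v\le N}\|\mathbb W_m(\hat h_v-h_v)\|_\eta$ and $\|\hat\Sigma-\Sigma_N\|$ are negligible. The linear independence in Condition 3.2 is not needed here.*

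*Proof.* All the cells involved have width $w=O(\log\log m)$. Let $\epsilon_m$ be the supremum of $|P_m(B)-P(B)|$ over boxes of that width. By Lemma A.1, $\epsilon_m=O_{\mathbb P}(m^{-9/20})$.

Put $\delta_v=P(\hat B_v\triangle B_v)$, and let $H$ and $\hat H$ be the half-spaces used to split $B_v$ and $\hat B_v$. The definition of $\hat t_v$, applied to both the open and the closed half-space, and the continuity of the margins give
$$\big|P(B_v\cap\hat H)-|I_{2v}|\big|\le\delta_v+\epsilon_m.$$
(If $\hat t_v=\infty$, the lower bound on $P(B_v\cap\hat H)$ is trivial.) The half-spaces are nested, so the left side equals $P\{B_v\cap(H\triangle\hat H)\}$. Thus $\delta_{2v}$ and $\delta_{2v+1}$ are at most $2\delta_v+\epsilon_m$, and by induction $\delta_v\le(2^{\ell(v)}-1)\epsilon_m$.

Each of $\hat B_v\setminus B_v$ and $B_v\setminus\hat B_v$ is a disjoint union of at most $2w$ boxes. This gives the bounds on $P(\mathcal E)$ and $P_m(\mathcal E)$. Together with Lemma A.1, it also gives the assertion on $\mathbb W_m(\hat h_v-h_v)$.

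It remains to treat $\hat\Sigma$. Replacing the $\hat h_v$ by the $h_v$ changes each entry by at most $CbNP_m(\mathcal E)$, which is negligible. After this replacement, (A.1) shows that each entry of $\hat R_r$, $r\le b$, has variance at most $CN^2(b+w^a)/m$. Each entry of the estimator therefore has standard deviation at most $m^{-1/8+o(1)}$. Its bias is at most
$$CN\sum_{r\ge1}\min(1,r/b)(w/r)^a\le CNw^ab^{2-q}.$$
Summing over the $N^2$ entries completes the proof. ∎

**Proof of Theorem 3.3.**

*Step 1: nondegeneracy.* The first $p$ splits produce $p+1$ cells. For $v\le p$, let $Y_i^{[v]}$ indicate that $\mathbf X_i$ lies in one of those cells whose associated interval is to the left of $u_v$. Then $\mathbf Y_i$ has mean $\mathbf u=(u_1,\dots,u_p)$, which is not resonant by Condition 3.2.

The vector $(h_v(\mathbf X_i))_{v\le p}$ is the image of $\mathbf Y_i-\mathbf u$ under an invertible matrix that depends only on the levels. By Theorem 2.1(ii), the smallest eigenvalue of $\Sigma_p$ is at least some $\lambda_p>0$ that does not depend on $m$.

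We may therefore orthonormalize $h_1,h_2,\dots$ with respect to $\Gamma$, obtaining functions $e_1,e_2,\dots$ Equivalently, $(e_v)_{v\le p}=L_p^{-1}(h_v)_{v\le p}$, where $L_p$ is the Cholesky factor of $\Sigma_p$. For each fixed $v$, the function $e_v$ is bounded uniformly in $m$.

Let $\bar p_m$ be the largest $p\le N$ for which all eigenvalues of $\Sigma_p$ are at least $1/(2N)$. This number is deterministic, and $|e_v|\le CN^{3/2}$ for $v\le\bar p_m$. By Lemma C.1,
$$\mathbb P(J\le p_m\le\bar p_m)\to1\qquad\text{for every fixed }J.\tag{C.1}$$

*Step 2: removing the estimation error.* On the event in (C.1), write $L=L_{p_m}$ and $M=L^{-1}\hat L$. The matrix $M$ is lower triangular with positive diagonal. It satisfies $MM^\top=I+E$, where $\|E\|\le2N\|\hat\Sigma-\Sigma_N\|$ is negligible. Hence
$$M-M^{-\top}=EM^{-\top},$$
and the right side has norm at most $\sqrt2\|E\|$ once $\|E\|\le\frac12$. Compare entries above the diagonal, and use $|x^{-1}-1|\le|x-x^{-1}|$ on the diagonal. This shows that all entries of $M^{-1}-I$ are at most $\sqrt2\|E\|$ in absolute value.

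With all vectors restricted to $v\le p_m$,
$$\hat{\mathbf e}-\mathbf e=\hat L^{-1}(\hat{\mathbf h}-\mathbf h)+(M^{-1}-I)\mathbf e,\qquad\|\hat L^{-1}\|\le\sqrt N.$$
By Lemmas C.1 and A.2, $\max_{v\le p_m}\|\mathbb W_m(\hat e_v-e_v)\|_\eta$ is negligible. Consequently,
$$\Big\|\mathbb K_m-\sum_{v\le p_m}\Lambda_v\,\mathbb W_me_v\Big\|_\eta=o_{\mathbb P}(1).\tag{C.2}$$

*Step 3: truncation.* Let $J=2^\ell-1$. At a given depth, at most one of the $\Lambda_v$ is nonzero at any point. On the event in (C.1), therefore,
$$\Big\|\sum_{J<v\le p_m}\Lambda_v\,\mathbb W_me_v\Big\|_\eta\le\sum_{l\ge\ell}2^{-l/2}\max_{\ell(v)=l,\ v\le\bar p_m}\|\mathbb W_me_v\|_\eta.\tag{C.3}$$
By Lemma A.2, the right side has expectation at most $C\sum_{l\ge\ell}2^{-l(1/2-1/q)}$ for all large $m$. This bound tends to zero as $\ell\to\infty$.

*Step 4: the limit.* By Lemma A.3, $(\mathbb W_me_v)_{v\le J}$ converges to a vector $(W_v)_{v\le J}$ of independent standard Brownian motions. The estimate of Step 3 also shows that the series $\sum_v\Lambda_vW_v$ converges in $\|\cdot\|_\eta$. Parseval's identity gives $\sum_v\Lambda_v(u)\Lambda_v(u')=u\wedge u'-uu'$, so the sum of the series is a standard Kiefer process. Letting $m\to\infty$ and then $\ell\to\infty$ in (C.2) and (C.3) proves the theorem. ∎

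**Proof of Corollary 3.4.** Let $\Phi$ be the seminorm for which $\mathcal L_\eta=\Phi(\mathbb K)$. Define $\Phi_m$ in the same way, with $s$ and $t$ restricted to multiples of $1/m$. The centering in $\mathbb K_m$ cancels, and
$$\sup_{k>m}(m/k)^{3/2+\eta}D_m(k)=\Phi_m(\mathbb K_m).$$
We have $\Phi_m\le\Phi\le2\|\cdot\|_\eta$, and $\Phi_m(z)\to\Phi(z)$ for continuous $z$. The extended continuous mapping theorem gives the convergence.

The supremum of a bounded separable Gaussian process can have an atom only at the left endpoint of its support (Tsirelson, 1975). Here this endpoint is zero, because $\Phi$ is a continuous seminorm and $\mathbb K$ is a centered Gaussian element of a separable Banach space. Since $\Phi(\mathbb K)>0$ almost surely, $\mathcal L_\eta$ has no atom.

The alarm probability thus tends to $\alpha$ along every sequence of laws in the class, which is the asserted uniformity. ∎

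## Appendix D. Proofs of Theorems 3.5 and 3.7 and of Corollary 3.9

An *orthant* is a set $O=\{\mathbf y:y^{[\iota]}\le x^{[\iota]},\ \iota\le w\}$, with $w$ finite and $x^{[\iota]}\in(-\infty,\infty]$. The following is the standard bound for $k$-d trees (Bentley, 1975) on cells cut by a hyperplane.

**Lemma D.1.** *Suppose that, down to depth $\ell$, each cell has at least $1/16$ of the $P$-probability of its parent. The cells of depth $\ell$ that meet both $O$ and its complement then have total $P$-probability at most $C\exp(-c\ell)$, where $C,c>0$ depend only on $w$ and $d$.*

*Proof.* For some $\iota\le w$, such a cell meets both $\{y^{[\iota]}\le x^{[\iota]}\}$ and its complement, and so do all its ancestors. When a cell is split along coordinate $\iota$, at most one child retains this property. The total probability of the cells with this property is thus multiplied by at most $15/16$ at each depth that uses coordinate $\iota$. These depths have positive frequency. ∎

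**Proof of Theorem 3.5.** Let $\mathcal H$ be the Hilbert space obtained from the bounded measurable functions of finite width by equipping them with $\Gamma$, factoring out null functions and completing. We first show that $(e_v)$ is an orthonormal basis of $\mathcal H$.

For an orthant $O$, let $O_\ell$ be the union of the cells $B_v$ of depth $\ell$ contained in $O$. Up to an additive constant, $\mathbf 1_{O_\ell}$ is a linear combination of the $e_v$ with $v<2^\ell$. The set $O\setminus O_\ell$ has width $O(\log\ell)$, and its probability is exponentially small by Lemma D.1. By (A.3), $\mathbf 1_{O_\ell}\to\mathbf 1_O$ in $\mathcal H$.

Any bounded measurable function of width $w$ is an $L^2(P)$-limit of uniformly bounded linear combinations of orthant indicators of width $w$. By (A.3), this convergence also holds in $\mathcal H$. Hence $(e_v)$ is a basis.

Define $\varphi_f=\sum_v\Gamma(f,e_v)H_v$. This map preserves inner products, and its range contains every $H_v$. Repeat Step 4 above, applying Lemma A.3 to $e_1,\dots,e_J$ together with the given functions $f$. This gives joint convergence of $\mathbb K_m$ and the $\mathbb W_mf$ to $\sum_v\Lambda_vW_v$ and Brownian motions $W_f$, with all covariances given by $\Gamma$. Since $(e_v)$ is a basis,
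$$W_f(t)=\sum_v\Gamma(f,e_v)W_v(t)=\int_0^1\varphi_f(u)\,\mathbb K(t,du).$$

For independent univariate observations, $e_v=h_v=H_v\circ F$ almost surely, which gives the formula in Remark 3.6. ∎

**Proof of Theorem 3.7.** Choose an orthant $O$ with $\delta=|Q(O)-P(O)|>0$. Then choose $\ell$ so that the bound of Lemma D.1 is at most $\delta/2$, and put $J=2^\ell-1$. In this proof, $\hat{\mathbf h}$ stands for $(\hat h_v)_{v\le J}$, which has fixed width.

By Condition 3.2, each interval has at least $1/8$ of the length of its parent. By Lemma C.1, the cells $\hat B_v$ therefore satisfy the hypothesis of Lemma D.1 with probability tending to one. On this event, $O$ lies between two unions of cells of depth $\ell$ whose $P$-probabilities differ by at most $\delta/2$. So $P$ and $Q$ differ by at least $\delta/2$ on one of these unions. The indicators of the cells are fixed linear combinations of $1,\hat h_1,\dots,\hat h_J$. Hence, for some $c>0$,
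$$\mathbb P\{|(P-Q)\hat{\mathbf h}|\ge c\}\to1.\tag{D.1}$$

Let $n=k^\star$, and let $\mathbf y$ be the average of $\hat{\mathbf h}$ over observations $1,\dots,n$ minus its average over observations $n+1,\dots,2n$. We claim that
$$\mathbf y=\varepsilon_m(P-Q)\hat{\mathbf h}+o_{\mathbb P}(\varepsilon_m).\tag{D.2}$$

The observations straddling the change contribute $O(1/n)$. Since $n\ge m$, we have $|S_n(f)|/n\le m^{-1/2}\|\mathbb W_mf\|_{1/2}$. For the first series, $\|\mathbb W_m\hat h_v\|_{1/2}=O_{\mathbb P}(1)$ by (A.3), (A.4) and Lemma C.1. For the second series, pass to subsequences and distinguish two cases.

- If $\varepsilon_m\ge m^{-1/4}$, the first part of Lemma A.1 bounds the centered average by $O_{\mathbb P}(m^{-1/3})$.
- If $\varepsilon_m<m^{-1/4}$, the set $\mathcal E$ has negligible probability under the new contemporary law. The second part of Lemma A.1 then allows $\hat h_v$ to be replaced by $h_v$, and the centered average is $O_{\mathbb P}(m^{-1/2})$.

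In both cases (D.2) follows.

When $p_m\ge J$, the first $J$ coefficients of $\Psi_{1:n}-\Psi_{n+1:2n}$ in the system $(\Lambda_v)$ form the vector $\hat L_J^{-1}\mathbf y$, where $\hat L_J$ is the Cholesky factor of $\hat\Sigma_J$. We have $\hat\Sigma_J\to\Sigma_J$ in probability. By (C.1), (D.1) and (D.2), this vector has norm at least $c'\varepsilon_m$ with probability tending to one.

The coefficient of $\Lambda_v$ is a fixed linear combination of the values of the function at $u_v$ and at the endpoints of $I_v$. Hence the supremum norm of $\Psi_{1:n}-\Psi_{n+1:2n}$ is at least $c''\varepsilon_m$. Since $\eta\le\frac12$ and $n\ge m$, we conclude that, with probability tending to one,
$$\Big(\frac m{2n}\Big)^{3/2+\eta}D_m(2n)\ge\frac{c''}4\,m^\eta n^{1/2-\eta}\varepsilon_m\ge\frac{c''}4\sqrt m\,\varepsilon_m.$$
The right side tends to infinity. ∎

**Proof of Corollary 3.9.** The variance of $\mathbb W_mf(T)-\mathbb W_mf(t^\star)$ tends to $(T-t^\star)\Gamma(f,f)$. Condition 3.8 therefore makes $(s_l)$ a Cauchy sequence in $\mathcal H$. Consequently, $\varphi_{s_l}$ converges in $L_0^2$ to some $\gamma$ with $\int_0^1\gamma^2=\mathcal I$. Applying Theorem 3.5 to $s_l$ and letting $l\to\infty$ proves the first assertion.

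The exponential of the limiting log-likelihood ratio has mean one, so $\mathbb Q_m$ is contiguous to $\mathbb P_m$. By Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.7), the limit law of $\mathbb K_m$ under $\mathbb Q_m$ is the law of $\mathbb K$ weighted by that exponential. This weighting shifts $\mathbb K(t,u)$ by its covariance with the limiting log-likelihood ratio, which equals $(t-t^\star)_+\int_0^u\gamma$ for $t\le T$. ∎
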